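# $\varphi_0$-Convexity of the Bilateral Minimal Time Function without Controllability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system $\dot x\in Ax+U$ in $\mathbb R^n$, with $A$ arbitrary and $U$ compact and convex. We determine the interior points of the domain of the bilateral minimal time function near which its epigraph is $\varphi_0$-convex. They are exactly the points near which the function is continuous, or Lipschitz, or semiconvex. Off the diagonal, they are the pairs not joined by an abnormal time-optimal trajectory. The other points of the domain form a relatively closed, countably $(2n-1)$-rectifiable set. We also show, for locally Lipschitz differential inclusions with compact convex values and linear growth, that local $\varphi_0$-convexity of the epigraph is equivalent to uniform local $\varphi_0$-convexity of the sublevel sets.

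*Keywords:* Bilateral minimal time function, linear control system, $\varphi$-convexity, semiconvexity, abnormal trajectory, proximal analysis

## 1. Introduction

Let $A$ be a real $n\times n$ matrix, let $U\subset\mathbb R^n$ be nonempty, compact and convex, and put $F(x):=Ax+U$. We study the differential inclusion
$$\dot x(t)\in F(x(t))\quad\text{a.e.},\tag{1}$$
whose absolutely continuous solutions are called *trajectories*. The *bilateral minimal time function* $T(\alpha,\beta)\in[0,+\infty]$ is the least duration of a trajectory from $\alpha$ to $\beta$. We write $\mathcal R:=\{T<+\infty\}$ for its domain and $\mathcal A_+^\alpha(t)$ for the set attainable from $\alpha$ at time $t$. The Hamiltonian is
$$H(x,p):=\max\{\langle p,v\rangle:v\in F(x)\}.$$

The function $T$ goes back to Clarke and Nour [6]. For the unilateral function of a linear system with a convex target, Cannarsa and Sinestrari [3] obtained semiconvexity under Petrov's condition. Colombo, Marigonda and Wolenski [7] showed that continuity suffices for the epigraph to be $\varphi$-convex. In the bilateral case, Nour [12, Corollary 4.8] proved that $T$ is semiconvex near an off-diagonal pair $(\alpha,\beta)\in\mathcal R$ when $-A\alpha$ or $-A\beta$ lies in $\operatorname{int}U$. He later proved the following.

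**Theorem 1.1** ([13, Theorem 1.2]). *Let $(\alpha,\beta)\in\mathcal R$ with $\alpha\ne\beta$. If $F$ and $-F$ are small-time locally controllable at all points near $\alpha$, or at all points near $\beta$, then $\operatorname{epi}T$ is $\varphi_0$-convex near $(\alpha,\beta)$.*

Chamoun and Nour [4] extended this sufficient condition to nonlinear systems. The hypothesis of Theorem 1.1 is stronger than it appears: by Proposition 2.4 below, it forces $-A\alpha\in\operatorname{int}U$ or $-A\beta\in\operatorname{int}U$. In particular, it never holds for a system with fewer controls than states. We replace it by a condition that is both necessary and sufficient at interior points of $\mathcal R$.

**Definition 1.2.** Let $(\alpha,\beta)\in\mathcal R$ and $r:=T(\alpha,\beta)$. If $\alpha\neq\beta$, the pair is *abnormal* when some nonzero normal $p$ to the convex set $\mathcal A_+^\alpha(r)$ at $\beta$ satisfies $H(\beta,p)=0$. A pair $(\alpha,\alpha)$ is *abnormal* when $-A\alpha\notin\operatorname{int}U$. The set of abnormal pairs is denoted by $\Sigma$.

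For $\alpha\ne\beta$, this says that the time-optimal trajectories from $\alpha$ to $\beta$ satisfy the maximum principle with a vanishing Hamiltonian. Our main result is the following.

**Theorem 1.3.** *Let $F(x)=Ax+U$ and $(\alpha,\beta)\in\mathcal R$. The following assertions are equivalent:*

(a) *$(\alpha,\beta)\notin\Sigma$.*

(b) *$T$ is finite and semiconvex on a neighborhood of $(\alpha,\beta)$.*

(c) *$T$ is finite and Lipschitz on a neighborhood of $(\alpha,\beta)$.*

(d) *$T$ is finite and continuous on a neighborhood of $(\alpha,\beta)$.*

(e) *$(\alpha,\beta)\in\operatorname{int}\mathcal R$ and $\operatorname{epi}T$ is $\varphi_0$-convex near $(\alpha,\beta)$.*

No controllability or rank condition is imposed, and $\alpha=\beta$ is allowed. Theorem 1.1 is a special case (Remark 2.5). The second result shows that these properties hold outside a set of codimension one.

**Theorem 1.4.** *Let $F(x)=Ax+U$.*

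(i) *$\Sigma$ is relatively closed in $\mathcal R$ and countably $(2n-1)$-rectifiable.*

(ii) *For every $x\in\mathbb R^n$, the sets $\{\beta:(x,\beta)\in\Sigma\}$ and $\{\alpha:(\alpha,x)\in\Sigma\}$ have Lebesgue measure zero.*

(iii) *Assume that $\max_{u\in U}\langle p,u\rangle\neq0$ for every nonzero $p\in\ker A^T$, as is the case when $A$ is invertible. Then, for every $M>0$, the set $\Sigma\cap\{T\le M\}$ has locally finite $\mathcal H^{2n-1}$-measure and $\min\{T,M\}\in SBV_{\rm loc}(\mathbb R^{2n})$.*

The closest earlier work on the singular set is that of Colombo, K. T. Nguyen and L. V. Nguyen [8]. They treat the unilateral function of a normal linear system with controls in a cube and the origin as target. They identify its non-Lipschitz points by the vanishing of the Hamiltonian and deduce rectifiability and $SBV$ regularity. The equivalence (a)$\Leftrightarrow$(c) and Theorem 1.4 are bilateral counterparts of their results, for general $A$ and $U$. The implications (d)$\Rightarrow$(a) and (e)$\Rightarrow$(a) fail in their setting, where the function stays continuous and its epigraph stays $\varphi$-convex across the singular set.

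The difference comes from a symmetry of the bilateral problem. Translating a pair by $(v,e^{Ar}v)$ preserves attainability at time $r$, but it can change the sign of the Hamiltonian. We use this to produce jumps of $T$ near every abnormal pair in $\operatorname{int}\mathcal R$ off the diagonal.

Theorem 1.3 does not decide $\varphi_0$-convexity at boundary points of $\mathcal R$. There we have the less explicit criterion of Theorem 3.1, which holds at every point of $\mathcal R$ and for nonlinear inclusions. L. V. Nguyen [10] proved, under further assumptions, a unilateral version of its sufficiency part. We have not had access to the full text of [4], and we do not compare its nonlinear hypotheses with ours.

Section 2 collects notation and preliminary facts, and Section 3 contains the criterion in terms of sublevel sets. Theorem 1.3 is proved in Section 4. Section 5 contains the proof of Theorem 1.4 and two examples.

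## 2. Preliminaries

### 2.1. General notations

We write $B(x;\rho)$ for an open Euclidean ball and $\mathbb S$ for the unit sphere of $\mathbb R^n$. For a closed set $S$, the symbols $d_S$, $\operatorname{proj}_S$ and $\sigma_S(p):=\sup_{x\in S}\langle p,x\rangle$ denote the distance function, the set of nearest points and the support function. Pairs are written $w=(\alpha,\beta)$, $w'=(\alpha',\beta')$, $w_0=(\alpha_0,\beta_0)$, and so on. The diagonal of $\mathbb R^n\times\mathbb R^n$ is $\Delta$.

The $k$-dimensional Hausdorff measure is $\mathcal H^k$. A set is *countably $k$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^k$. A locally $BV$ function belongs to $SBV_{\rm loc}$ if its derivative has no Cantor part [1].

### 2.2. Nonsmooth analysis

We follow [5]. Let $S$ be closed and $x\in S$. The proximal normal cone $N_S^P(x)$ consists of the vectors $\nu$ for which some $\kappa\ge0$ satisfies
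$$\langle\nu,x'-x\rangle\le\kappa\|x'-x\|^2\quad\text{for all }x'\in S.$$
It suffices to have such an inequality for $x'$ near $x$. If $x\in\operatorname{proj}_S(y)$, then $y-x\in N^P_S(x)$. For convex $S$ we obtain the usual normal cone $N_S(x)$.

A function $f$ is *semiconvex* on a ball if $f+C\|\cdot\|^2$ is convex there for some $C$.

**Definition 2.1.** A closed set $S$ is *$\varphi_0$-convex in* an open set $O$ if
$$\langle\nu,x'-x\rangle\le\varphi_0\|\nu\|\,\|x'-x\|^2\quad\text{for all }x,x'\in S\cap O\text{ and }\nu\in N_S^P(x).$$
As in [13], $\operatorname{epi}T$ is *$\varphi_0$-convex near* $w$ if it is $\varphi_0$-convex in $O\times\mathbb R$ for some $\varphi_0\ge0$ and some open neighborhood $O$ of $w$.

The next lemma is a local form of familiar properties of sets with positive reach [9].

**Lemma 2.2.** *Let $x_0\in S$ and let $S$ be $\varphi_0$-convex in $B(x_0;4\lambda)$, where $4\varphi_0\lambda<1$.*

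(a) *Every $y\in B(x_0;2\lambda)$ has exactly one nearest point in $S$.*

(b) *If $x_0\in\operatorname{bdry}S$, there is $y_0$ with $\|y_0-x_0\|=\lambda$ and $\operatorname{proj}_S(y_0)=\{x_0\}$.*

**Proof.** (a) Two nearest points $x,x'$ lie in $B(x_0;4\lambda)$ and satisfy
$$\|x'-x\|^2=2\langle y-x,x'-x\rangle\le4\varphi_0\lambda\|x'-x\|^2.$$
Hence they coincide.

(b) Project onto $S$ a sequence of points outside $S$ tending to $x_0$, and let $\nu$ be a cluster point of the resulting unit normals. Then $\langle\nu,x-x_0\rangle\le\varphi_0\|x-x_0\|^2$ on $S\cap B(x_0;4\lambda)$. For $y_0:=x_0+\lambda\nu$ and $x$ in this set,
$$\|y_0-x\|^2\ge\lambda^2+(1-2\varphi_0\lambda)\|x-x_0\|^2.$$
The other points of $S$ are at distance at least $3\lambda$ from $y_0$. $\square$

### 2.3. Control theory

The definitions of $T$, $\mathcal R$ and $H$ make sense for any multifunction satisfying the following hypothesis.

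**(F)** $F$ is locally Lipschitz, has linear growth, and has nonempty compact convex values.

Under (F), the function $T$ is lower semicontinuous and satisfies the triangle inequality, and the minimal time is attained on $\mathcal R$ [12]. For $t\ge0$, set
$$\mathcal A(t):=\{(x(0),x(t)):x\text{ is a trajectory on }[0,t]\},\qquad \bar{\mathcal R}(t):=\{T\le t\}=\bigcup_{0\le s\le t}\mathcal A(s).$$
We say that $F$ is *small-time locally controllable* (STLC) at $x$ if, for every $t>0$, the set $\{x':T(x',x)<t\}$ is a neighborhood of $x$.

For the rest of this section, $F(x)=Ax+U$. The set $K(t):=\mathcal A_+^0(t)$ is compact and convex and depends continuously on $t$. Moreover,
$$\sigma_{K(t)}(p)=\int_0^t\sigma_U(e^{A^Ts}p)\,ds,\qquad \mathcal A(t)=\{w:\beta-e^{At}\alpha\in K(t)\}.$$
Thus $\mathcal A(t)$ is closed and convex, it is invariant under the translations by $(v,e^{At}v)$, and $(y,t)\mapsto d_{\mathcal A(t)}(y)$ is continuous. For $p\in\mathbb R^n$ and $t\in\mathbb R$, define
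$$g_p(w,t):=\langle p,\beta-e^{At}\alpha\rangle-\int_0^t\sigma_U(e^{A^Ts}p)\,ds .$$
For $t\geq0$ we then have
$$w\in\mathcal A(t)\iff g_p(w,t)\le0\ \text{ for all }p\in\mathbb S,\tag{2}$$
$$N_{\mathcal A(t)}(w)=\{(-e^{A^Tt}p,p):g_p(w,t)=0\}\quad\text{for }w\in\mathcal A(t).\tag{3}$$
Formula (3) should be compared with [13, Lemma 3.3]. The function $g_p$ is affine in $w$, and
$$\partial_tg_p(w,t)=-H(\alpha,e^{A^Tt}p).\tag{4}$$
Its full gradient is Lipschitz on bounded sets, uniformly for $p\in\mathbb S$.

**Lemma 2.3.** *Let $0<r:=T(w)<+\infty$ and $N(w):=\{p:g_p(w,r)=0\}=N_{\mathcal A^\alpha_+(r)}(\beta)$.*

(a) *If $p\in N(w)$ and $x(\cdot)$ is a time-optimal trajectory from $\alpha$ to $\beta$, then $H(x(t),e^{A^T(r-t)}p)$ is constant on $[0,r]$. In particular, $\partial_tg_p(w,r)=-H(\beta,p)$.*

(b) *There are $t_k\uparrow r$ and unit vectors $p_k\to\bar p$ such that $g_{p_k}(w,t_k)>0$, $\bar p\in N(w)$ and $H(\beta,\bar p)\ge0$.*

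(c) *If $p$ and $-p$ belong to $N(w)$, then $g_p$ is analytic and $g_{p'+\mu p}=g_{p'}+\mu g_p$ for all $p'\in\mathbb R^n$ and $\mu\in\mathbb R$.*

**Proof.** (a) This is the classical constancy of the Hamiltonian. Put $p(t):=e^{A^T(r-t)}p$ and $u:=\dot x-Ax$. The equality $g_p(w,r)=0$ means that $\langle p(t),u(t)\rangle=\sigma_U(p(t))$ a.e. For such $t$, the nonnegative function $s\mapsto\sigma_U(p(s))-\langle p(s),u(t)\rangle$ vanishes at $s=t$. Hence, almost everywhere,
$$\tfrac{d}{dt}\sigma_U(p(t))=-\langle A^Tp(t),u(t)\rangle=-\tfrac d{dt}\langle p(t),Ax(t)\rangle .$$
The last claim follows from (4).

(b) Take $0<t_k\uparrow r$. By (2), there are $p_k\in\mathbb S$ with $g_{p_k}(w,t_k)>0\ge g_{p_k}(w,r)$, and we may assume that $p_k\to\bar p$. Then $g_{\bar p}(w,r)=0$. The mean value theorem gives $\partial_tg_{\bar p}(w,r)\le0$, and (a) applies.

(c) Adding $g_p(w,r)=0$ and $g_{-p}(w,r)=0$ shows that the continuous nonnegative function $\sigma_U(e^{A^Ts}p)+\sigma_U(-e^{A^Ts}p)$ vanishes on $[0,r]$. So $\langle e^{A^Ts}p,u-u'\rangle=0$ for $u,u'\in U$ and $s\in[0,r]$. By analyticity, this holds for all $s$. Thus $\langle e^{A^Ts}p,\cdot\rangle$ is constant on $U$ for each $s$, which gives both claims. $\square$

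**Proposition 2.4.** *If $F(x)=Ax+U$ is STLC at every point near $\alpha$, then $-A\alpha\in\operatorname{int}U$.*

**Proof.** If $H(x,p)<0$, then $\langle p,\cdot\rangle$ decreases along all sufficiently short trajectories ending at $x$. None of these starts at a point $x-\varepsilon p$ with $\varepsilon>0$, so $F$ is not STLC at $x$. Therefore $H(x,p)\ge0$ for all $p$ and all $x$ near $\alpha$.

Suppose that $H(\alpha,p)=0$ with $p\ne0$. The affine function $H(\cdot,p)$ has a local minimum at $\alpha$, so it vanishes identically. Then $\langle p,\cdot\rangle$ is nonincreasing along every trajectory, and $\alpha-\varepsilon p$ cannot reach $\alpha$. This is a contradiction. Hence $H(\alpha,p)>0$ for all $p\neq0$, that is, $0\in\operatorname{int}F(\alpha)$. $\square$

**Remark 2.5.** By Lemma 2.3(a), $(\alpha,\beta)\notin\Sigma$ as soon as a time-optimal trajectory from $\alpha$ to $\beta$ meets the set $\{x:-Ax\in\operatorname{int}U\}$. By Proposition 2.4, the hypothesis of Theorem 1.1 requires this to happen at an endpoint.

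## 3. The epigraph and the sublevel sets

In this section $F$ need not be linear.

**Theorem 3.1.** *Let $F$ satisfy* (F) *and let $w_0\in\mathcal R$. The following assertions are equivalent:*

(i) *$\operatorname{epi}T$ is $\varphi_0$-convex near $w_0$.*

(ii) *There are $\varphi_1\ge0$ and an open neighborhood $O$ of $w_0$ such that every set $\bar{\mathcal R}(t)$, $t\geq 0$, is $\varphi_1$-convex in $O$.*

We prepare the proof with three lemmas. They rest on lengthening and shortening trajectories, a technique used in [14, 12, 10, 11] to relate the normals of the epigraph to those of the sublevel sets. Lemma 3.3 is essentially contained in those papers. The additional ingredient is the uniform estimate of Lemma 3.4.

Fix $L\ge1$ such that, on $B(\beta_0;2)$, the multifunction $F$ is $L$-Lipschitz and bounded by $L$. Write $H^+:=\max\{H,0\}$.

**Lemma 3.2.** *Let $\beta,\beta'\in B(\beta_0;1)$, $\theta\in\mathbb R^n$ and $0\le\varepsilon\le1/L$. Put $\eta:=L\|\theta\|\varepsilon(\|\beta'-\beta\|+L\varepsilon)$.*

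(a) *Some trajectory of duration $\varepsilon$ goes from $\beta'$ to a point $\beta''$ with $\langle\theta,\beta''-\beta'\rangle\ge\varepsilon H(\beta,\theta)-\eta$.*

(b) *If a trajectory of duration $\varepsilon$ goes from $\beta''$ to $\beta'$, then $\langle\theta,\beta'-\beta''\rangle\le\varepsilon H(\beta,\theta)+\eta$.*

*In both cases, $\|\beta''-\beta'\|\le L\varepsilon$.*

**Proof.** The trajectories in question stay within distance $L\varepsilon$ of $\beta'$. Along them,
$$|H(x(s),\theta)-H(\beta,\theta)|\le L\|\theta\|(\|\beta'-\beta\|+L\varepsilon).$$
Integrating $\langle\theta,\dot x\rangle\le H(x,\theta)$ gives (b). For (a), take a trajectory of the multifunction $x\mapsto\{v\in F(x):\langle\theta,v\rangle=H(x,\theta)\}$. One exists because this multifunction is upper semicontinuous with nonempty compact convex values [2, Chapter 2]. $\square$

**Lemma 3.3.** *Let $w\in\bar{\mathcal R}(t)$ and $\nu=(\zeta,\theta)$.*

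(a) *If $\nu\in N^P_{\bar{\mathcal R}(t)}(w)$ and $T(w)<t$, then $H(\beta,\theta)\le0$.*

(b) *If $\nu\in N^P_{\bar{\mathcal R}(t)}(w)$, $t>0$ and $w\in\mathcal A(t)$, then $H(\beta,\theta)\ge0$.*

(c) *If $(\nu,\mu)\in N^P_{\operatorname{epi}T}(w,t)$, then $\nu\in N^P_{\bar{\mathcal R}(t)}(w)$ and $\mu\le-H^+(\beta,\theta)$, with equality when $t>0$.*

**Proof.** Apply Lemma 3.2 with $\beta_0=\beta'=\beta$. For small $\varepsilon>0$, it gives $w_\varepsilon^+$ with
$$T(w^+_\varepsilon)\le T(w)+\varepsilon,\qquad\langle\nu,w_\varepsilon^+-w\rangle\ge\varepsilon H(\beta,\theta)-O(\varepsilon^2).$$
If $w\in\mathcal A(t)$ with $t>0$, shortening a trajectory gives $w_\varepsilon^-$ with
$$w_\varepsilon^-\in\mathcal A(t-\varepsilon),\qquad\langle\nu,w^-_\varepsilon-w\rangle\ge-\varepsilon H(\beta,\theta)-O(\varepsilon^2).$$
Both points are at distance $O(\varepsilon)$ from $w$. Testing the proximal normal inequality with $w_\varepsilon^+$ gives (a), and testing it with $w^-_\varepsilon$ gives (b).

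In (c), the first claim follows by testing with points at height $t$. The points $(w,t+\varepsilon)$ and $(w_\varepsilon^+,t+\varepsilon)$ give $\mu\le-H^+(\beta,\theta)$. If $\mu=0$, this is an equality. If $\mu<0$, then $t=T(w)$, and for $t>0$ the points $(w_\varepsilon^-,t-\varepsilon)$ give $\mu\ge-H(\beta,\theta)\geq -H^+(\beta,\theta)$. $\square$

**Lemma 3.4.** *Let $0<\delta\le1$, $w\in\bar{\mathcal R}(t)\cap B(w_0;\delta)$, $\nu=(\zeta,\theta)$ and $\kappa\ge0$. Assume that*
$$\langle\nu,w''-w\rangle\le\kappa\|w''-w\|^2\quad\text{for all }w''\in\bar{\mathcal R}(t)\cap B(w_0;2\delta).\tag{5}$$
*Put $h:=H^+(\beta,\theta)$ and $C:=(1+L)^2/\delta$. Then every $(w',t')\in\operatorname{epi}T$ with $w'\in B(w_0;\delta)$ satisfies*
$$\langle\nu,w'-w\rangle-h(t'-t)\le C(\kappa+\|\nu\|)D^2,\qquad D:=\|(w',t')-(w,t)\|.\tag{6}$$

**Proof.** The left side of (6) is at most $(1+L)\|\nu\|D$, which settles the case $D\ge\delta/L$. Assume that $D<\delta/L$. If $T(w')\le t$ and $h(t'-t)\ge0$, then (6) follows directly from (5). Two cases remain.

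*Case 1: $t'<t$ and $h>0$.* Put $\varepsilon:=t-t'$ and take $\beta''$ from Lemma 3.2(a).

*Case 2: $T(w')>t$.* Put $\varepsilon:=T(w')-t\le t'-t$. Let $\beta''$ be the position at time $t$ of an optimal trajectory from $\alpha'$ to $\beta'$, so that Lemma 3.2(b) applies.

In both cases, $w'':=(\alpha',\beta'')$ lies in $\bar{\mathcal R}(t)\cap B(w_0;2\delta)$, and
$$\langle\nu,w'-w''\rangle\le h(t'-t)+\eta,\qquad\|w''-w\|\le(1+L)D,\qquad\eta\le L(1+L)\|\nu\|D^2.$$
Adding (5) gives (6). $\square$

**Proof of Theorem 3.1.** Assume (ii), with $B(w_0;2\delta)\subset O$ and $\delta\le1$. Let $(w,t)$ and $(w',t')$ be points of $\operatorname{epi}T$ with $w,w'\in B(w_0;\delta)$, and let $(\nu,\mu)\in N^P_{\operatorname{epi}T}(w,t)$. By Lemma 3.3(c), condition (5) holds with $\kappa=\varphi_1\|\nu\|$. Moreover,
$$\mu(t'-t)\le-h(t'-t).$$
Indeed, $\mu=-h$ if $t>0$, while $\mu\le-h$ and $t'\ge t$ if $t=0$. Now (6) gives (i) with $\varphi_0=C(\varphi_1+1)$.

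Conversely, let $\operatorname{epi}T$ be $\varphi_0$-convex in $B(w_0;\delta)\times\mathbb R$, with $\delta\le1$. Let $w,w'\in\bar{\mathcal R}(t)\cap B(w_0;\delta)$ and $\nu\in N^P_{\bar{\mathcal R}(t)}(w)$. Then (5) holds for some $\kappa$, so $(\nu,-h)\in N^P_{\operatorname{epi}T}(w,t)$ by (6). Testing with $(w',t)$ and using $h\le L\|\nu\|$, we get
$$\langle\nu,w'-w\rangle\le\varphi_0(1+L)\|\nu\|\,\|w'-w\|^2 .\qquad\square$$

## 4. Proof of the main result

We return to $F(x)=Ax+U$. Throughout this section, $w_0\in\mathcal R$ and $r:=T(w_0)$. The three substantial implications of Theorem 1.3 are proved as separate lemmas.

**Lemma 4.1.** *If $w_0\notin\Sigma$, then $T$ is finite and semiconvex near $w_0$.*

**Proof.** Put $N_1:=\{p\in\mathbb S:g_p(w_0,r)=0\}$.

*Case 1: $\partial_tg_p(w_0,r)<0$ for all $p\in N_1$.* By (4), this includes the case $r=0$.

By compactness, there are a relatively open set $V\supset N_1$ in $\mathbb S$, numbers $c,\delta>0$ and a ball $O$ centered at $w_0$ such that, on $O\times[r-\delta,r+\delta]$,
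$$\partial_tg_p\le-c\quad(p\in V),\qquad g_p\le-c\quad(p\in\mathbb S\setminus V).$$
In particular, $\max_{p\in\mathbb S}g_p(w_0,r+\delta)<0$. Using (2) and lower semicontinuity, we shrink $O$ so that $r-\delta<T\le r+\delta$ on $O$.

Let $w,w'\in O$, $t:=T(w)$ and $t':=T(w')$. There is $p\in\mathbb S$ with $g_p(w,t)=0$. This follows from Lemma 2.3(b) if $t>0$, and is trivial if $t=0$. Necessarily $p\in V$, and $g_p(w',t')\le0$ by (2). If $t'<t$, then
$$c(t-t')\le g_p(w,t')\le g_p(w,t')-g_p(w',t')\le C_1\|w-w'\|.$$
Here and below, the constants do not depend on $w$, $w'$ or $p$. By symmetry, $T$ is Lipschitz on $O$.

Since the gradient of $g_p$ is Lipschitz, we also have
$$0\ge g_p(w',t')\ge\langle\nabla_wg_p(w,t),w'-w\rangle+\partial_tg_p(w,t)(t'-t)-C_2\|w'-w\|^2 .$$
Dividing by $-\partial_tg_p(w,t)\ge c$, we obtain a vector $\xi$, independent of $w'$, such that
$$T(w')\ge T(w)+\langle\xi,w'-w\rangle-C_3\|w'-w\|^2\quad\text{for all }w'\in O.$$
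So $T+C_3\|\cdot\|^2$ has a supporting affine function at every point of $O$, and is therefore convex on $O$.

*Case 2: Case 1 fails.* Then $r>0$. Since $w_0\notin\Sigma$, Lemma 2.3(a) and (b) show that $H(\beta_0,\cdot)$ takes both signs on $N_1$, and it does not vanish on $N(w_0)\setminus\{0\}$.

The cone $N(w_0)$ is convex. Hence a segment joining two elements of $N_1$ at which $H(\beta_0,\cdot)$ has opposite signs must pass through $0$. It follows that $N_1=\{\bar p,-\bar p\}$ for some $\bar p$.

For $(w,t)$ near $(w_0,r)$, we have $g_p(w,t)<0$ for all unit vectors $p\perp\bar p$. By (2) and Lemma 2.3(c), such a point satisfies $w\in\mathcal A(t)$ if and only if $g_{\bar p}(w,t)=0$. The function $g_{\bar p}$ is analytic and $\partial_tg_{\bar p}(w_0,r)\neq0$. Thus, for $w$ near $w_0$, this equation has a unique solution $t=\tau(w)$ near $r$, and $\tau$ is analytic.

We have $T\le\tau$ near $w_0$. By lower semicontinuity, $T(w)\to r$ as $w\to w_0$. Since $w\in\mathcal A(T(w))$, we conclude that $T=\tau$ near $w_0$. $\square$

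**Lemma 4.2.** *If $T$ is finite and continuous on a ball $O$ centered at $w_0$, then $w_0\notin\Sigma$.*

**Proof.** If $r=0$, continuity at the points $(x,x)\in O$ shows that $F$ is STLC near $\alpha_0$, and Proposition 2.4 applies. Assume that $r>0$. We shall use the following observation.

$(*)$ *If $w,w'\in O$, $t\ge0$, $g_p(w,t)>0$ and $g_p(w',t)>0$, then $T(w)-t$ and $T(w')-t$ are nonzero and have the same sign.*

Indeed, the affine function $g_p(\cdot,t)$ is positive on the segment $[w,w']$. So the segment misses $\mathcal A(t)$, and the continuous function $T-t$ does not vanish on it.

Suppose that a unit vector $p\in N(w_0)$ satisfies $H(\beta_0,p)=0$, or equivalently $\partial_tg_p(w_0,r)=0$. Take $t_k$, $p_k$ and $\bar p$ from Lemma 2.3(b). If $p=-\bar p$, then $g_{\bar p}=-g_p$ by Lemma 2.3(c), and we may replace $p$ by $\bar p$. So we assume that $p\ne-\bar p$.

Choose $\varepsilon>0$ so that $w_1:=w_0+(0,\varepsilon(p+\bar p))\in O$. Then
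$$g_p(w_1,r)=g_{\bar p}(w_1,r)=\varepsilon(1+\langle p,\bar p\rangle)>0 .$$
For large $k$, the function $g_{p_k}(\cdot,t_k)$ is positive at both $w_0$ and $w_1$. Since $T(w_0)>t_k$, observation $(*)$ gives $T(w_1)>t_k$. Hence $T(w_1)\geq r$. As $w_1\notin\mathcal A(r)$, we get $T(w_1)>r$.

Put $q:=e^{A^Tr}p$, and suppose first that $A^Tq\ne0$. Let $v$ be a small positive multiple of $-A^Tq$, and put $w_2:=w_0+(v,e^{Ar}v)\in O$. Then $w_2\in\mathcal A(r)$ and $g_p(w_2,r)=0$. By (4),
$$\partial_tg_p(w_2,r)=-\langle A^Tq,v\rangle>0.$$
For $t>r$ close to $r$, the function $g_p(\cdot,t)$ is therefore positive at $w_1$ and $w_2$, whereas $T(w_2)\le r<t<T(w_1)$. This contradicts $(*)$.

Hence $A^Tq=0$. Then $A^Tp=0$ and $\sigma_U(p)=H(\beta_0,p)=0$, so $g_p(w,t)=\langle p,\beta-\alpha\rangle$ does not depend on $t$. Thus $g_p(w_1,t)>0$ for all $t$, and $T(w_1)=+\infty$. This is again a contradiction. $\square$

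The next lemma does not follow from general properties of $\varphi_0$-convex sets. The function equal to $0$ for $x\le0$ and to $1+\sqrt x$ for $x>0$ has a jump, although its epigraph is $\varphi_0$-convex near $0$.

**Lemma 4.3.** *If $w_0\in\operatorname{int}\mathcal R$ and $\operatorname{epi}T$ is $\varphi_0$-convex near $w_0$, then $T$ is continuous on a neighborhood of $w_0$.*

**Proof.** The hypotheses persist at nearby points, so it suffices to prove continuity at $w_0$. By Theorem 3.1, there are $\varphi_1\geq0$ and $\lambda>0$ with $4\varphi_1\lambda<1$ such that $B(w_0;4\lambda)\subset\mathcal R$ and every $\bar{\mathcal R}(t)$ is $\varphi_1$-convex in this ball.

For $y\in B(w_0;2\lambda)$ and $t\ge r$, Lemma 2.2(a) gives a unique nearest point $\pi(y,t)$ of $\bar{\mathcal R}(t)$ to $y$. The function
$$d(y,t):=d_{\bar{\mathcal R}(t)}(y)=\min_{0\le s\le t}d_{\mathcal A(s)}(y)$$
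is continuous and nonincreasing in $t$, and it vanishes for $t\ge T(y)$. So, whenever $d(y,t)>0$, we can define
$$s(y,t):=\max\{s\ge t:d(y,s)=d(y,t)\}.$$

*Step 1. If $d(y,t)>0$ and $s=s(y,t)$, then there is $p\neq0$ such that*
$$\pi(y,t)=\pi(y,s)\in\mathcal A(s),\qquad y-\pi(y,t)=(-e^{A^Ts}p,p),\qquad g_p(\pi(y,t),s)=0.\tag{7}$$

By maximality of $s$, there are $s_j\downarrow s$ with $d_{\mathcal A(s_j)}(y)<d(y,s)$. Hence $d_{\mathcal A(s)}(y)=d(y,s)=d(y,t)$. Thus $\pi(y,t)$ and the projection of $y$ onto $\mathcal A(s)$ are both nearest points of $\bar{\mathcal R}(s)$ to $y$. They coincide, and (3) gives (7).

*Step 2. Choice of a normal.* Suppose that $T$ is discontinuous at $w_0$. By lower semicontinuity, there is $t_0>r$ with $w_0\in\operatorname{bdry}\bar{\mathcal R}(t_0)$. Lemma 2.2(b) gives $y_0$ with $\|y_0-w_0\|=\lambda$ and $\pi(y_0,t_0)=w_0$. Put $\rho:=s(y_0,t_0)>r$. By (7), there is $p\neq0$ such that
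$$w_0=\pi(y_0,\rho)\in\mathcal A(\rho),\qquad y_0-w_0=(-q,p),\qquad g_p(w_0,\rho)=0,$$
where $q:=e^{A^T\rho}p$. Since $T(w_0)<\rho$, Lemma 3.3(a) yields $H(\beta_0,p)\le0$.

We claim that $A^Tq\ne0$. Otherwise $A^Tp=0$ and $\sigma_U(p)\le0$, so $g_p(y_0,\cdot)$ is nondecreasing. As $g_p(y_0,\rho)=\lambda^2>0$, the point $y_0$ lies in no $\mathcal A(t)$ with $t\ge\rho$. Nor does it lie in $\bar{\mathcal R}(\rho)$. This contradicts $y_0\in\mathcal R$.

*Step 3. Translation.* Put $v:=-A^Tq$ and $\xi:=(v,e^{A\rho}v)$. For small $\tau\ge0$, define
$$f(\tau):=d(y_0+\tau\xi,\rho).$$
Since $w_0+\tau\xi\in\mathcal A(\rho)$, we have $f(\tau)\le\lambda=f(0)$.

This inequality is strict for $\tau>0$. Indeed, equality would make $(-q,p)$ a proximal normal to $\bar{\mathcal R}(\rho)$ at $w_0+\tau\xi$. Lemma 3.3(b) would then give
$$0\le H(\beta_0+\tau e^{A\rho}v,p)=H(\beta_0,p)-\tau\|v\|^2<0 .$$
As $f$ is Lipschitz, there are therefore $\tau_k\downarrow0$ at which $f$ is differentiable, with $f'(\tau_k)<0$ and $f(\tau_k)>0$.

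Put $y_k:=y_0+\tau_k\xi$, $\pi_k:=\pi(y_k,\rho)$ and $s_k:=s(y_k,\rho)\ge\rho$. By (7), $y_k-\pi_k=(-e^{A^Ts_k}p_k,p_k)$ for some $p_k$. Uniqueness of the nearest point to $y_0$ gives $\pi_k\to w_0$, and hence $p_k\to p$.

Also $s_k\to\rho$. Indeed, for every $\varepsilon>0$ we have $d(y_0,\rho+\varepsilon)<d(y_0,\rho)$, and the same inequality holds at $y_k$ for large $k$.

Finally, $f(\tau)^2\le\|y_0+\tau\xi-\pi_k\|^2$, with equality at $\tau=\tau_k$. Differentiating at $\tau_k$, we obtain
$$f(\tau_k)f'(\tau_k)=\langle y_k-\pi_k,\xi\rangle=\langle p_k,(e^{A\rho}-e^{As_k})v\rangle=-\int_\rho^{s_k}\langle A^Te^{A^Ts}p_k,v\rangle\,ds .$$
The integrand tends uniformly to $\langle A^Tq,v\rangle=-\|v\|^2<0$. So the right side is nonnegative for large $k$, while the left side is negative. This contradiction proves the lemma. $\square$

**Proof of Theorem 1.3.** Lemmas 4.1, 4.2 and 4.3 give (a)$\Rightarrow$(b), (d)$\Rightarrow$(a) and (e)$\Rightarrow$(d), respectively. A finite semiconvex function on a ball is locally Lipschitz, so (b)$\Rightarrow$(c)$\Rightarrow$(d).

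It remains to prove (b)$\Rightarrow$(e). Let $T$ be Lipschitz and $T+C\|\cdot\|^2$ be convex on an open ball $O$ centered at $(\alpha,\beta)$. Over $O$, every nonzero proximal normal to $\operatorname{epi}T$ is based at a point $(w,T(w))$. It is a positive multiple of a vector $(\xi,-1)$, where $\xi+2Cw$ is a subgradient of $T+C\|\cdot\|^2$ at $w$. Therefore
$$\langle\xi,w'-w\rangle-(t'-T(w))\le C\|w'-w\|^2\quad\text{for }w'\in O,\ t'\ge T(w').$$
Since $\|(\xi,-1)\|\geq1$, assertion (e) holds with $\varphi_0=C$. $\square$

## 5. The set of abnormal pairs

To prove Theorem 1.4, we use the classical parametrization of the normals of a convex set by the metric projection. Fix an integer $k\ge1$ and a radius $R$ such that $K(t)\subset B(0;R)$ for all $t\in[0,k]$. On the compact $n$-dimensional manifold $Q:=[0,k]\times R\,\mathbb S$, define
$$Z(t,y):=\operatorname{proj}_{K(t)}(y),\qquad P(t,y):=y-Z(t,y)\ne0 .$$
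Projections onto a moving convex set are in general only Hölder continuous in time, but here more is true.

**Lemma 5.1.** *The maps $Z$ and $P$ are Lipschitz on $Q$.*

**Proof.** Let $z,p$ and $z',p'$ be their values at $(t,y)$ and $(t',y')$. We have $\langle p,z\rangle=\sigma_{K(t)}(p)$ and $\langle p,z'\rangle\le\sigma_{K(t')}(p)$, and the analogous relations for $p'$. Hence
$$\langle p-p',z-z'\rangle\ge\int_{t'}^t\big[\sigma_U(e^{A^Ts}p)-\sigma_U(e^{A^Ts}p')\big]ds\ge-C|t-t'|\,\|p-p'\|,$$
where $C$ depends only on $A$, $U$ and $k$. Substituting $z-z'=(y-y')-(p-p')$ gives
$$\|p-p'\|\le\|y-y'\|+C|t-t'|.\qquad\square$$

**Proof of Theorem 1.4.** By Theorem 1.3, $\mathcal R\setminus\Sigma$ is open, so $\Sigma$ is relatively closed in $\mathcal R$. The diagonal has dimension $n\le2n-1$ and meets each section in one point, so it can be ignored in the size estimates.

Define Lipschitz maps on $Q$ by
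$$a(t,y):=A^Te^{A^Tt}P(t,y),\qquad b(t,y):=\sigma_U(e^{A^Tt}P(t,y)).$$
Let $w\in\Sigma\setminus\Delta$ with $t:=T(w)<k$ and $\|\alpha\|\le k$, and let $p$ be as in Definition 1.2. The ray issuing from $\beta-e^{At}\alpha$ in the direction $p$ meets $R\,\mathbb S$ at a point $y$. Then $Z(t,y)=\beta-e^{At}\alpha$, and $P(t,y)$ is a positive multiple of $p$. By Lemma 2.3(a), $w=\Phi(t,y,\alpha)$ with $(t,y,\alpha)\in E$, where
$$\Phi(t,y,\alpha):=(\alpha,\,e^{At}\alpha+Z(t,y)),$$
$$E:=\{(t,y,\alpha):(t,y)\in Q,\ \|\alpha\|\le k,\ \langle a(t,y),\alpha\rangle+b(t,y)=0\}.$$
The set $E$ is compact, and $\Phi$ is Lipschitz on it.

(i) For $1\le i\le n$ and $j\ge1$, let $E_{ij}$ be the part of $E$ where $|a_i|\ge1/j$. On $E_{ij}$, the equation defining $E$ expresses the $i$-th coordinate of $\alpha$ as a Lipschitz function of $(t,y)$ and the other $n-1$ coordinates. So $\Phi(E_{ij})$ is covered by finitely many Lipschitz images of bounded subsets of $\mathbb R^{2n-1}$.

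At the remaining points of $E$ we have $a=b=0$, so $p:=P(t,y)$ satisfies $A^Tp=0$ and $\sigma_U(p)=0$. Then $g_p(w',t')=\langle p,\beta'-\alpha'\rangle$ for all $(w',t')$. This linear form is nonpositive on $\mathcal R$ and vanishes at $\Phi(t,y,\alpha)\in\mathcal R$. Hence $\Phi(t,y,\alpha)$ lies on the boundary of the closed convex hull of $\mathcal R$. The boundary of a convex set in $\mathbb R^{2n}$ is countably $(2n-1)$-rectifiable. Taking the union over $k$ proves (i).

(ii) Fix $\alpha$ with $\|\alpha\|\le k$, and put $\Psi(t,y):=e^{At}\alpha+Z(t,y)$. Suppose that $(t,y,\alpha)\in E$, that $0<t<k$, and that $\Psi$ is differentiable at $(t,y)$. With $p:=P(t,y)$, the function
$$(t',y')\mapsto g_p\big((\alpha,\Psi(t',y')),t'\big)$$
is nonpositive on $Q$ and vanishes at $(t,y)$, so its differential there is zero. By (4) and the definition of $E$, the partial derivative $\partial_tg_p$ vanishes at this point. Hence the range of $D\Psi(t,y)$ is orthogonal to $p$, and the Jacobian of $\Psi$ is zero.

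By Rademacher's theorem and the area formula, $\Psi$ maps $\{(t,y):(t,y,\alpha)\in E\}$ onto a null set. Taking the union over $k$ shows that $\{\beta:(\alpha,\beta)\in\Sigma\}$ is null. Replacing $F$ by $-F$ exchanges the two variables of $T$ and, by Theorem 1.3, those of $\Sigma$. This gives the other assertion.

(iii) Under the additional hypothesis, $a$ does not vanish on the compact set $E$. So finitely many sets $E_{ij}$ cover $E$, and $\mathcal H^{2n-1}(\Phi(E))<\infty$. Thus the closed set $\Sigma_M:=\Sigma\cap\bar{\mathcal R}(M)$ has locally finite measure.

Let $0\le t<M$ and $w\in\operatorname{bdry}\bar{\mathcal R}(t)$. If $T(w)=t$, then $w\in\operatorname{bdry}\mathcal A(t)$. If $T(w)<t$, then $T$ is discontinuous at $w$, so $w\in\Sigma_M$. Since $\mathcal A(t)$ is convex, it follows that in any fixed ball the $\mathcal H^{2n-1}$-measure of $\operatorname{bdry}\bar{\mathcal R}(t)$ is bounded independently of $t$.

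This measure bounds the perimeter, so the coarea formula gives $\min\{T,M\}\in BV_{\rm loc}$ [1, Proposition 3.62 and Theorem 3.40]. The function $\min\{T,M\}$ is locally Lipschitz outside $\Sigma_M$. Its Cantor part is therefore concentrated on $\Sigma_M$. It vanishes, because a Cantor part gives no mass to sets of $\sigma$-finite $\mathcal H^{2n-1}$-measure [1, Proposition 3.92]. $\square$

**Example 5.2.** Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u\in[-1,1]$, for which $\mathcal R=\mathbb R^4$. In this example, subscripts denote coordinates. Since $\operatorname{int}U=\emptyset$, Theorem 1.1 applies at no point. We show that
$$\Sigma=\Big\{(\alpha,\beta):\ \alpha_2\beta_2\ge0,\ \ \beta_1-\alpha_1=\tfrac12(\alpha_2+\beta_2)\,|\beta_2-\alpha_2|\Big\}.\tag{8}$$

Both sides contain $\Delta$. Along an abnormal optimal trajectory, $p_1$ is constant, $\dot p_2=-p_1$, $u=\operatorname{sign}p_2$ and $p_1x_2+|p_2|=0$. Thus $p_1\ne0$, the velocity $x_2$ does not change sign, and a switching can occur only when $x_2=0$.

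An interior switching means braking from a speed $c_1>0$ to rest and then accelerating in the same direction to a speed $c_2>0$. This is not optimal: accelerating first to the speed $(c_1^2+c_2^2)^{1/2}$ and then braking covers the same distance in less time. So $u$ is constant, which gives the conditions in (8).

Conversely, a pair satisfying these conditions is joined by an arc with $u\equiv\pm1$ on which $\varepsilon x_2\geq0$ for some $\varepsilon\in\{-1,1\}$. This arc is optimal because it changes $x_2$ at the maximal rate. The adjoint arc $(-\varepsilon,u|x_2(t)|)$ satisfies the maximum principle with vanishing Hamiltonian. This proves (8).

By Theorem 1.3, $T$ is semiconvex near every point outside the hypersurface (8), and its epigraph is $\varphi_0$-convex near no point of it. In particular, the dimension $2n-1$ in Theorem 1.4 cannot be lowered in general.

The pair $\alpha=(0,0)$, $\beta=(\frac12,1)$ belongs to $\Sigma$, although $F$ and $-F$ are STLC at $\alpha$. So the hypothesis of Theorem 1.1 cannot be weakened to controllability at the endpoint alone.

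**Example 5.3.** Let $A=0$ and $U=[0,1]^n$. Then $T(\alpha,\beta)=\max_i(\beta_i-\alpha_i)$ if $\beta\ge\alpha$ coordinatewise, and $T(\alpha,\beta)=+\infty$ otherwise. The epigraph is convex, while $\Sigma=\operatorname{bdry}\mathcal R\neq\emptyset$. Hence the requirement $(\alpha,\beta)\in\operatorname{int}\mathcal R$ cannot be dropped from assertion (e) of Theorem 1.3.

## References

[1] L. Ambrosio, N. Fusco, D. Pallara: Functions of Bounded Variation and Free Discontinuity Problems, Clarendon Press, Oxford (2000).

[2] J.-P. Aubin, A. Cellina: Differential Inclusions, Springer, Berlin (1984).

[3] P. Cannarsa, C. Sinestrari: Convexity properties of the minimum time function, Calc. Var. Partial Differ. Equ. 3 (1995) 273–298.

[4] S. Chamoun, C. Nour: A nonlinear $\varphi_0$-convexity result for the bilateral minimal time function, J. Convex Analysis 28 (2021) 81–102.

[5] F. H. Clarke, Yu. Ledyaev, R. Stern, P. Wolenski: Nonsmooth Analysis and Control Theory, Springer, New York (1998).

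[6] F. H. Clarke, C. Nour: The Hamilton-Jacobi equation of minimal time control, J. Convex Analysis 11 (2004) 413–436.

[7] G. Colombo, A. Marigonda, P. Wolenski: Some new regularity properties for the minimal time function, SIAM J. Control Optim. 44 (2006) 2285–2299.

[8] G. Colombo, K. T. Nguyen, L. V. Nguyen: Non-Lipschitz points and the SBV regularity of the minimum time function, arXiv:1211.7039.

[9] H. Federer: Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[10] L. V. Nguyen: Variational analysis and regularity of the minimum time function for differential inclusions, arXiv:1502.04846.

[11] L. V. Nguyen: Variational analysis for the bilateral minimal time function, J. Convex Analysis 24 (2017) 1029–1050.

[12] C. Nour: The bilateral minimal time function, J. Convex Analysis 13 (2006) 61–80.

[13] C. Nour: Proximal subdifferential of the bilateral minimal time function and some regularity applications, J. Convex Analysis 20 (2013) 1095–1112.

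[14] P. Wolenski, Y. Zhuang: Proximal analysis and the minimal time function, SIAM J. Control Optim. 36 (1998) 1048–1072.
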